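# Learning safety critics with a horizon-free number of failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety critic is learned from the failures it should prevent, and a failure may occur arbitrarily long after the action that caused it. We determine the cost of such learning when the dynamics are unknown and the only prior knowledge is a class of binary critics. Let the class have Littlestone dimension $d$, and let there be $A$ actions. If the class contains a fixed point of the binary Bellman operator that declares the initial states safe, a learner can guarantee at most $(A+1)^d-1$ failures over its whole lifetime. This number is exactly optimal. We then show that a least restrictive safety filter can be learned if and only if $d$ is finite, and we find the trade-off between failures and needless interventions up to a factor $O(d^2A\log T)$ over $T$ steps. When no critic in the class is correct, the optimal regret over $K$ episodes has order $K^{(d+1)/(d+2)}$. None of the bounds depends on the state space or on how long a failure can be delayed. They also apply to strict barrier functions in Hilbert spaces.

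## I. Introduction

A reinforcement learning agent that controls a physical system can afford few failures. One way to limit them is to learn a *safety critic*, which predicts whether failure can still be avoided after a given action. Most methods modify the safety Bellman equation so that it becomes a contraction [3], [4].

Castellano, Min, Bazerque and Mallada [1] keep the undiscounted equation and treat safety as a binary label. They show that its nontrivial fixed points describe control invariant safe sets, and they train a classifier until it satisfies the equation on the collected data. This leaves three questions open:

- How many failures does learning take?
- Since there are many fixed points, can a learner be as permissive as the best of them?
- What happens if the class of classifiers contains no correct critic?

The common obstacle is that a failure does not label any particular action. Standard reductions to classification must guess which step was responsible, so their bounds grow with the length of the episode. For persistent safety that length is unbounded. We use the Bellman equation to reduce the guess to $A+1$ alternatives.

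*Contributions of this work.* We answer the three questions in terms of the Littlestone dimension $d$ of the class.

- **The exact number of failures.** The optimal worst-case number is $(A+1)^d-1$ (Theorem 1). The learner needs no model, simulator, backup controller or discount factor. The class need not be closed under the Bellman operator.
- **A characterization of learnable critics.** A filter can make both failures and needless interventions sublinear exactly when $d<\infty$. We give a nearly tight trade-off between them (Theorem 2 and Corollary 1). One filter competes with all fixed points in the class at once.
- **The price of misspecification.** For an arbitrary deterministic system, failures exceed the number of episodes left uncertified by the best critic by $O(AK^{(d+1)/(d+2)})$ in expectation. The exponent is optimal (Theorem 3).

## II. Problem Formulation

*a) Environment.* The state space $\mathcal S$ is arbitrary, and the actions are $\mathcal A=\{1,\dots,A\}$ with $A\ge2$. The transition map $F:\mathcal S\times\mathcal A\to\mathcal S$ is unknown. The learner observes each state $s$ and the bit $i(s)=\mathbf 1\{s\in\mathcal G\}$, where $\mathcal G$ is the failure set.

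Episodes start outside $\mathcal G$, at states chosen by the environment. An episode ends on entering $\mathcal G$ or when the environment stops it, and it may last forever. We write $\mathsf{Fail}$ for the number of episodes that enter $\mathcal G$.

*b) Critics.* The learner knows a feature map $\phi:\mathcal S\times\mathcal A\to\mathcal X$ and a nonempty class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. The label $0$ means safe. Each $h\in\mathcal H$ defines the critic $b_h(s,a)=\max\{i(s),h(\phi(s,a))\}$. The binary Bellman operator of [1] is
$$(\mathcal Tb)(s,a)=\max\Big\{i(s),\ \min_{a'}b(F(s,a),a')\Big\}.$$
One of its fixed points is $b^\star$, which is zero exactly on the pairs from which $\mathcal G$ can be avoided forever.

An *instance* consists of a system, its feature map and its episodes. It is *realizable* if $b^\star=b_h$ for some $h\in\mathcal H$ and every initial state has an action with $b^\star=0$.

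**Definition 1 (Littlestone dimension [7]).** Consider a complete binary tree with a feature at each internal node and labels $0,1$ on its two outgoing edges. A class *shatters* the tree if each branch agrees with some member of the class. The dimension $\operatorname{Ldim}(\mathcal H)$ is the supremum of the depths of shattered trees.

**Definition 2 (Clauses).** An *example* is a pair $(x,y)\in\mathcal X\times\{0,1\}$, and a *clause* is a finite set of examples. A function *satisfies* a clause if it agrees with at least one of its examples.

The *start clause* of a state $s_0$ is $\{(\phi(s_0,a),0):a\in\mathcal A\}$. The *Bellman clause* of a transition $(s,a,s')$ with $s\notin\mathcal G$ is
$$\{(\phi(s,a),1)\}\ \cup\ \{(\phi(s',a'),0):a'\in\mathcal A\},$$
where the second set is omitted if $s'\in\mathcal G$.

**Definition 3 (Certificates).** A function $h$ *certifies* $s_0$ if it satisfies the start clause of $s_0$ and the Bellman clause of every transition reachable from $s_0$.

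**Proposition 1 (Fixed points are certificates).** If $b_h$ is a fixed point of $\mathcal T$, then $h$ certifies every $s_0$ with $\min_a b_h(s_0,a)=0$. If $h$ certifies $s_0$, then from $s_0$ one can take actions that $h$ labels safe forever, and doing so never fails.

*Proof:* See Appendix B.

*c) Why a critic is needed.* Consider a corridor with $n$ doors, of which one is safe. The policies "take door $j$" form a class of Littlestone dimension one, yet finding the safe door can cost $n-1$ failures. A class containing a safe *policy* therefore gives no horizon-free bound. Our results rely on the Bellman clauses.

### A. Closely Related Work

*a) Finitely many failures.* Such guarantees are known for finite state spaces [2] and for parametric models of the dynamics [5]. For general value classes, the closest result is by Wen and Van Roy [6]. They bound the number of suboptimal episodes in a deterministic system by the eluder dimension. Their bound is better than ours when that dimension is small. However, it is infinite even for some classes with $d=1$, and for the margin class of Corollary 2 in infinite dimension.

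*b) Ambiguous feedback.* Auer and Long [8] study a learner that is told only that one of $r$ predictions was wrong. The bounds in that model grow with $r$; see also [9]. We borrow their device of splitting a learner into weighted copies that guess the missing label. Chase and Freitag [12] use a similar branching on the Littlestone dimension for equivalence queries. Bellman clauses correspond to the implication counterexamples used to solve known safety games [10]. Feldman et al. [11] show that learning from implications can be exponentially harder than learning from labels.

*c) Apple tasting.* A filter learns nothing about an action that it blocks, as in apple tasting [13]. Corollary 1 parallels the trichotomy of Raman et al. [14], and our acceptance rule adapts that of Chase and Mehalel [15]. In apple tasting, however, an accepted item reveals its label immediately. Here it may never do so. The main step in Theorem 2 is to choose the subsequent actions so that any failure refutes a fixed share of the hypotheses that supported acceptance.

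*d) Other tools.* Lemma 3 is a weighted version of the good-set lemma of Malliaris and Shelah [16]. Lemma 2 follows the irreducibility idea of [17], and the Ramsey argument for Corollary 1 follows [18]. Indexing experts by the times of their corrections comes from [19]. The lower bounds build on hidden-leaf trees, as in [21], and on the change of measure in [22].

## III. Characterization of the Cost of Safety

Throughout, $d\ge1$. The lower bounds in Theorems 1–3 use a single class $\mathcal H_d$ of Littlestone dimension $d$, defined in Section V.

**Theorem 1 (The exact number of failures).**

i) If $\operatorname{Ldim}(\mathcal H)\le d$, there is a deterministic learner such that
$$\mathsf{Fail}\le(A+1)^d-1$$
whenever some $h\in\mathcal H$ certifies all initial states.

ii) For $\mathcal H_d$, every deterministic learner fails at least $(A+1)^d-1$ times on some realizable instance. For randomized learners, half this number is a lower bound in expectation.

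*Proof:* See Appendix C.

In particular, if episodes end only at failure, one of the first $(A+1)^d$ episodes remains safe forever.

This learner may be very conservative. To measure permissiveness, let an arbitrary agent propose an action $\hat a$ at each state $s$. A *filter* either plays $\hat a$ or overrides it. Let $\mathsf{Int}(h)$ count the overrides for which $h(\phi(s,\hat a))=0$. When $b_h=b^\star$, these are exactly the needless interventions.

**Theorem 2 (Failures versus interventions).** Consider runs of at most $T$ steps in total, and fix an integer $1\le k\le T$.

i) If $\operatorname{Ldim}(\mathcal H)\le d$, there is a deterministic filter with the following guarantee. Whenever some member of $\mathcal H$ certifies all initial states,
$$\mathsf{Fail}\le73\,d^2(A+1)^d\,\frac Tk\,\ln(2T).$$
Moreover, $\mathsf{Int}(h)\le k+d$ for every $h\in\mathcal H$ that satisfies the observed Bellman clauses. This includes every fixed point in the class.

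ii) Let $4d(A+1)^{d-1}\le k\le T/3$. Suppose a randomized filter for $\mathcal H_d$ makes at most $k$ needless interventions in expectation on every realizable instance. Then on some realizable instance
$$\mathbb E\,\mathsf{Fail}\ge\frac{(A+1)^{d-1}}{24}\cdot\frac Tk.$$

*Proof:* See Appendix D.

The upper bounds in Theorems 1 and 2 use only the clauses that are actually observed. They therefore also hold under random or adversarial disturbances, provided the certificate satisfies those clauses.

Let $R_T(\mathcal H)$ be the minimax expected number of failures plus needless interventions, over realizable instances of at most $T$ steps. A *star* of size $n$ consists of features $x_1,\dots,x_n$ and hypotheses $h_1,\dots,h_n$ such that $h_j(x_i)=0$ if and only if $i=j$.

**Corollary 1 (Learnable classes).** For every class $\mathcal H$,
$$R_T(\mathcal H)=o(T)\quad\Longleftrightarrow\quad\operatorname{Ldim}(\mathcal H)<\infty.$$
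Suppose also that some feature is labelled safe by all of $\mathcal H$, as with the axiomatic data of [1]. Then, with constants depending on $\mathcal H$ and $A$:

i) $R_T=O(1)$ if the dimension is finite and stars have bounded size.

ii) $\Omega(\sqrt T)\le R_T\le O(\sqrt{T\log T})$ if the dimension is finite and stars have unbounded size.

iii) $R_T\ge T/2$ if the dimension is infinite.

*Proof:* See Appendix E.

We now drop the assumption that the class contains a certificate. Fix any system and $K$ episodes whose initial states and finite lengths are chosen in advance. Let $L_K(h)$ count the episodes whose initial state $h$ does not certify.

**Theorem 3 (Misspecified critics).**

i) If $\operatorname{Ldim}(\mathcal H)\le d$, there is a randomized learner such that, for an absolute constant $C$,
$$\mathbb E\,\mathsf{Fail}\le\min_{h\in\mathcal H}L_K(h)+CA\,K^{\frac{d+1}{d+2}}.$$

ii) For $\mathcal H_d$ and any learner, there is an instance on which
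$$\mathbb E\,\mathsf{Fail}\ge\min_{h\in\mathcal H_d}L_K(h)+\frac1{36d}K^{\frac{d+1}{d+2}}.$$

*Proof:* See Appendix F.

The coefficient of $L_K(h)$ is one, so the errors of the class are not amplified by the horizon.

For continuous systems, slack in the invariance condition can replace finite dimension. Let $\mathcal X$ be the unit ball of a real Hilbert space, and let $0<\gamma\le1$. For $\|w\|\le1$, put $q=\langle w,\phi\rangle$. Say that $w$ *certifies $s_0$ with slack $\gamma$* if $\max_aq(s_0,a)\ge\gamma$ and every reachable transition satisfies
$$q(s,a)>-\gamma\quad\Longrightarrow\quad s'\notin\mathcal G\ \text{ and }\ \max_{a'}q(s',a')\ge\gamma .$$
This is a strict barrier condition. It allows $q$ to take values between $-\gamma$ and $\gamma$.

**Corollary 2 (Strict barriers).** Part i) of each of Theorems 1–3 holds for certificates with slack $\gamma$, with $d=\lfloor4/\gamma^2\rfloor$. Here $\mathsf{Int}$ counts overrides of proposals with $q\ge\gamma$. As $\gamma\to0$, the optimal dimension-free bound on the number of failures is $A^{\Theta(1/\gamma^2)}$.

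*Proof:* See Appendix G.

## IV. Algorithms

*a) Lists of corrections.* For a finite sequence $\sigma$ of examples, let $\mathcal H_\sigma$ be the set of hypotheses that agree with it. We use Littlestone's predictor [7]: $P_\sigma(x)$ is a label $y$ maximizing $\operatorname{Ldim}(\mathcal H_{\sigma+(x,y)})$. Here $+$ denotes appending, and the empty class has dimension $-1$.

- An example $(x,y)$ is a *correction* of $\sigma$ if $P_\sigma(x)\ne y$.
- A *list* is a sequence built from the empty sequence by appending corrections.
- A list is *true for $h$* if $h$ agrees with all its examples.
- A clause *refutes* $\sigma$ if all its examples are corrections of $\sigma$.

To *split* $\sigma$ on a refuting clause is to replace it by the children $\sigma+(x,y)$, one for each example in the clause. Children longer than $d$ are discarded.

*b) Avoiding failure.* The first algorithm searches the lists depth first. When its predictor sees no safe action, it guesses a correction and continues the same episode.

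> **Algorithm 1.** Keep a stack, initially containing the empty list. On reaching a state $s$, let $\sigma$ be the top list. Let $x$ be the feature of the previous action in this episode, if there was one.
>
> 1. If $s\notin\mathcal G$ and $P_\sigma(\phi(s,a))=0$ for some $a$, play $a$ and skip the remaining steps.
> 2. Pop $\sigma$. If $|\sigma|=d$, play arbitrarily and make no updates until the episode ends.
> 3. If $x$ exists and $P_\sigma(x)\neq1$, push $\sigma+(x,1)$.
> 4. If $s\notin\mathcal G$, push $\sigma+(\phi(s,a),0)$ for $a=1,\dots,A$, and play action $A$.

The stack holds at most $Ad+1$ lists. In the setting of Corollary 2, each step takes $O(A)$ vector operations.

*c) Filtering.* Set
$$M=2T,\qquad\eta=M^{d/k}-1,\qquad\varepsilon=\frac d{(d+1)(A+1)}.$$
The filter keeps a multiset of weighted lists, called the *pool*. It starts with the empty list at weight $1$. A new child always receives $1/M$ of its parent's weight.

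A *free clause* is a clause of at most $d+1$ examples that every $h\in\mathcal H$ satisfies. Whenever a list entering the pool is refuted by a free clause, it is split at once on that clause. This process terminates because lengths are at most $d$.

A *consensus* of a weighted collection $J$ is a function $g:\mathcal X\to\{0,1\}$ together with a subcollection $J_0$ such that:

- $J_0$ has at least an $\varepsilon^d$ fraction of the weight of $J$;
- for every $x$, the lists predicting $1-g(x)$ have less than an $\varepsilon$ fraction of the weight of $J_0$.

Lemmas 2 and 3 show that a consensus exists whenever the algorithm needs one.

> **Algorithm 2.** Given a proposal with feature $x$, let $J$ consist of the lists in the pool with $P_\sigma(x)=0$.
>
> 1. If $J$ has weight at least $1$, accept the proposal and compute a consensus $(g,J_0)$ of $J$.
> 2. Otherwise reject it. Multiply the weights in $J$ by $1+\eta$. For each other list $\sigma$ with $|\sigma|<d$, keep $\sigma$ and add the child $\sigma+(x,0)$. Then play the backup action.
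> 3. If an episode fails after an acceptance, take the first Bellman clause, from the last accepted action onward, that $g$ does not satisfy. Split every list that this clause refutes.

Before the first acceptance of an episode, the backup action comes from a separate copy of Algorithm 1. That copy sees only these initial segments of episodes. After an acceptance, the backup is an action that the latest $g$ labels safe, or any action if there is none.

*d) Competing with an imperfect critic.* Let $\pi_\sigma$ play the first action that $P_\sigma$ labels safe, or action $1$ if there is none. Divide the episodes into $m$ blocks of length $\ell=\lfloor K/m\rfloor$, and play arbitrarily in the remainder. Appendix F specifies $m$.

An *arm* is a word in $\{0,\dots,A+1\}^m$ with at most $d$ nonzero letters. Each prefix $p$ of an arm receives a list $\sigma(p)$. The empty prefix receives the empty list.

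> **Algorithm 3.** In block $j$:
>
> 1. Assign distinct *probe* episodes of the block, uniformly at random, to the prefixes $p$ of length $j-1$. Run $\pi_{\sigma(p)}$ in the probe of $p$.
> 2. In the other episodes, let one adversarial bandit algorithm, shared across blocks, choose an arm. Run $\pi_{\sigma(p)}$, where $p$ is the arm's prefix of length $j-1$. Report loss $1$ for failure and $0$ otherwise.
> 3. Set $\sigma(p0)=\sigma(p)$. For each allowed letter $c\ge1$, obtain $\sigma(pc)$ by appending the $c$-th example of the first start or Bellman clause that refuted $\sigma(p)$ in its probe. If there is no such example, keep $\sigma(p)$.

## V. Hard Instances

*a) The class.* Consider words of length at most $d$ over $\mathbb N=\{0,1,\dots\}$, and write $z\preceq u$ if $z$ is a prefix of $u$. Every word $z$ gives a feature $z^+$. Every nonempty word $z$, with parent $z'$, also gives a feature $z^-$. Let $\mathcal H_d=\{h_u:u\in\mathbb N^d\}$, where
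$$h_u(z^+)=0\iff z\preceq u,\qquad h_u(z^-)=0\iff z'\preceq u\ \text{ and }\ z\not\preceq u.$$
Lemma 4 shows that $\operatorname{Ldim}(\mathcal H_d)=d$. In the systems below, $\mathcal G$ is a single state.

*b) The tree.* There is a state $s_v$ for each word $v$ over $\{0,\dots,A\}$ of length at most $d$. For $|v|<d$ there is also a state $s'_v$.

| State | Action | Feature | Successor |
|---|---|---|---|
| $s_v$, not a leaf | $1$ | $(v0)^+$ | $s_{v0}$ |
| $s_v$, not a leaf | $a\ne1$ | $(v0)^-$ | $s'_v$ |
| $s'_v$ | $a$ | $(va)^+$ | $s_{va}$ |
| leaf $s_v$ | any | $v^+$ | $s_v$ if $v=u$, otherwise $\mathcal G$ |

An action is safe exactly when the leaf $u$ remains reachable after it. Hence $b^\star=b_{h_u}$.

*c) The forest.* Build subtrees by the same rules below the one-letter words $1,\dots,n$. Add entry states $e_1,\dots,e_n$. At $e_j$, action $1$ has feature $(j)^+$ and leads to $s_{(j)}$. The other actions have the always-safe feature $\varnothing^+$ and stay at $e_j$.

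Again $b^\star=b_{h_u}$ for each leaf $u$. The choice $u=(0,\dots,0)$ gives a realizable *null* system in which every leaf fails.

*d) The corridors.* Use words over $[n]=\{1,\dots,n\}$. Each nonempty word $z$ is a *door* state, and each word $v$ has a *terminal* state $t_v$. Episodes start at door $(1)$. At door $z=vj$ there are two choices:

- Action $1$ *enters*, with feature $z^+$. It leads to door $z1$, or to $t_z$ if $|z|=d$.
- Any other action *passes*, with feature $z^-$. It leads to door $v(j+1)$, or to $t_v$ if $j=n$. If the door has a *wall*, passing leads to $\mathcal G$ instead.

At $t_v$ all actions have feature $v^+$. They stay at $t_v$ if it is *open*, and lead to $\mathcal G$ otherwise. The walls and open terminals are part of the unknown dynamics.

## VI. Conclusion

The binary Bellman equation confines the blame for a failure to $A+1$ labels, however late the failure occurs. This gives an exact bound on failures, a characterization of learnable filters, and the optimal regret exponent under misspecification.

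The lower bounds in Theorems 1–3 are worst-case over classes of a given dimension, and particular classes can be much easier. We make no claim that Algorithm 2 is computationally efficient. It remains open which natural restrictions on the dynamics reduce the exponential dependence on $d$ to a polynomial one.

## Appendix

### A. Some lemmas

To cover Corollary 2, we write the proofs of the three upper bounds so that hypotheses and predictors may also take a value $*$, which agrees with neither label. Those proofs use the predictor only through Lemmas 1 and 2.

We need one basic fact, which also holds with $*$ values. If $V$ is nonempty and has finite dimension, then for each $x$ at least one of the classes $\{h\in V:h(x)=y\}$, $y\in\{0,1\}$, has smaller dimension. Otherwise their shattered trees could be joined below $x$.

**Lemma 1.** A list that is true for $h\in\mathcal H$ has length at most $d$. If it is refuted by a clause that $h$ satisfies, then its length is less than $d$ and one of its children is true for $h$.

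*Proof:* By the basic fact and the definition of $P_\sigma$, each correction lowers the dimension of a nonempty $\mathcal H_\sigma$. Along a true list this class contains $h$, which gives the first claim. For the second, append an example of the clause with which $h$ agrees, and apply the first claim. ∎

**Lemma 2.** The predictors of the lists in the pool form a class of dimension at most $d$.

*Proof:* Any tree of depth $d+1$ has a branch with which no $h\in\mathcal H$ agrees. Flipping the labels on that branch gives a free clause. This clause refutes every list whose predictor agrees with the branch, so no such list stays in the pool. ∎

**Lemma 3.** Let $J$ be a finite collection of positive total weight whose predictors form a class of dimension at most $d$. Then $J$ has a consensus.

*Proof:* Start with $J_0=J$. Suppose there is an $x$ at which each label is predicted by at least an $\varepsilon$ fraction of the weight of $J_0$. Replace $J_0$ by one of these two parts whose dimension is smaller than that of $J_0$. This can happen at most $d$ times.

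At the end, every $x$ has a label predicted by less than an $\varepsilon$ fraction of the weight. Let $g(x)$ be the opposite label. ∎

**Lemma 4.** $\operatorname{Ldim}(\mathcal H_d)=d$.

*Proof:* Placing $(v0)^+$ at each node $v\in\{0,1\}^{<d}$ gives a shattered tree of depth $d$.

Conversely, consider an online classifier that keeps a known prefix $p$ of $u$, initially empty. It predicts using the definition of $h_u$ with $p$ in place of $u$. A mistake on $z^+$ or $z^-$ identifies $z$ or its parent as a prefix of $u$ longer than $p$. So it makes at most $d$ mistakes. A shattered tree of depth $d+1$ would force $d+1$ mistakes. ∎

### B. Proof of Proposition 1

Let $s\notin\mathcal G$ and $s'=F(s,a)$. The inequality $b_h(s,a)\ge(\mathcal Tb_h)(s,a)$ holds exactly when $h(\phi(s,a))=1$, or when $s'\notin\mathcal G$ and $h$ labels some action at $s'$ safe. This is the Bellman clause, so a fixed point satisfies all such clauses. The condition $\min_ab_h(s_0,a)=0$ gives the start clause.

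For the second claim, the start clause supplies a first action labelled safe. After each such action, the Bellman clause shows that the successor is outside $\mathcal G$ and supplies another. ∎

### C. Proof of Theorem 1

*a) A true list survives.* Let $h$ certify all initial states. We show that after each update the stack contains a list true for $h$. This holds initially.

Suppose a true list $\sigma$ is popped at $s$. Consider the start clause if $s$ is initial, and the Bellman clause of the last transition otherwise. The function $h$ satisfies it. Since step 1 did not apply, all its examples with label $0$ are corrections of $\sigma$.

The remaining example $(x,1)$, if present, is a correction unless $P_\sigma(x)=1$. In that case the previous action was chosen in step 4, so $(x,0)$ belongs to $\sigma$. Then $h(x)=0$, and $h$ satisfies the clause with $(x,1)$ removed.

In either case, steps 2–4 split $\sigma$ on a refuting clause that $h$ satisfies. Lemma 1 provides a true child.

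*b) Counting failures.* Define
$$\Psi=\sum_{\sigma\text{ in the stack}}(A+1)^{d-|\sigma|}.$$
Initially $\Psi=(A+1)^d$, and by part a) we always have $\Psi\ge1$. A split creates at most $A+1$ children, so $\Psi$ never increases.

A failing episode either discards a list of length $d$, or ends with a split in $\mathcal G$ that creates at most one child. Both events lower $\Psi$ by at least one. This proves i).

*c) Lower bound.* Use the tree, with episodes of length $2d+1$ starting at the root. Each episode reaches a leaf and acts there. There are $N=(A+1)^d$ leaves.

Until the learner tries $u$, it observes what it would observe if all leaves failed. Fix its random bits, and order the leaves by their first trial in that all-failing run, with untried leaves last. If $u$ is the $j$-th leaf, there are at least $j-1$ failures. The last leaf gives $N-1$ failures, and a uniformly random leaf gives at least $(N-1)/2$ on average. ∎

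### D. Proof of Theorem 2

If $(A+1)^d>T$ or $k<d\ln M$, the failure bound in i) exceeds $T$, and accepting every proposal suffices. Assume otherwise and run Algorithm 2. Then
$$d+1\le M,\qquad A+1\le M/2,\qquad\eta\le\frac{2d\ln M}{k}.$$

*a) Interventions.* Fix $h\in\mathcal H$ satisfying the observed Bellman clauses. We track a list in the pool that is true for $h$. Whenever it is split, we move to a true child, which exists by Lemma 1.

Consider a rejected proposal with $h(x)=0$. If the tracked list does not predict $0$, we move to its child $\sigma+(x,0)$. This child is true, so by Lemma 1 it is short enough to be created. There are at most $d$ moves in total.

Otherwise the tracked list belongs to $J$. Its weight is then below $1$ and is multiplied by $1+\eta$. Just before the $r$-th event of this kind, its weight is at least
$$M^{-d}(1+\eta)^{r-1}=M^{d((r-1)/k-1)}.$$
Hence $r\le k$, and $\mathsf{Int}(h)\le k+d$.

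*b) Each failure removes weight.* By Theorem 1, at most $(A+1)^d-1$ episodes fail before any acceptance.

Consider another failing episode, and let $(g,J_0)$ be its last consensus. All lists in $J_0$ label the accepted action safe, so $g$ does too. As long as $g$ satisfies the Bellman clauses, the backup continues to play actions that $g$ labels safe and does not enter $\mathcal G$. So the clause in step 3 exists.

This clause has at most $A+1$ examples, each of the form $(x,1-g(x))$. By the definition of a consensus, it refutes lists of $J_0$ whose total weight at the time of acceptance was at least
$$\kappa:=\varepsilon^d\big(1-(A+1)\varepsilon\big)=\frac{(1+1/d)^{-d}}{(d+1)(A+1)^d}\ge\frac1{6d(A+1)^d}.$$
Only rejections have occurred since then. These lists are therefore still in the pool, and their weights have not decreased. Their children retain at most a fraction $(A+1)/M\le1/2$ of their weight. Thus the failure lowers the total weight by at least $\kappa/2$.

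*c) Little weight is added.* Let $W$ be the total weight of the pool. Splits do not increase it, and a rejection increases it by at most $\eta+W/M$. Therefore, at all times,
$$W\le(1+1/M)^T(1+\eta T)\le2(1+\eta T).$$
The initial weight plus all increases is then at most
$$1+\eta T+\frac TM\cdot2(1+\eta T)=2(1+\eta T).$$
Combining this with part b) gives
$$\mathsf{Fail}\le(A+1)^d+\frac{4(1+\eta T)}\kappa .$$
Since $1+\eta T\le3d(T/k)\ln(2T)$, claim i) follows.

*d) Lower bound.* Put $B=(A+1)^{d-1}$ and $n=\lfloor T/(3k)\rfloor\ge T/(6k)$. Use the forest, which has $nB$ leaves. The run has $n$ phases of $3k$ steps. In phase $j$, episodes start at $e_j$ and last until failure or the end of the phase. The agent always proposes action $1$.

Run the filter on the null system, and let $f_j$ be its number of failures in phase $j$. Suppose that $\mathbb E\sum_jf_j\le nB/4$. Then a uniformly random leaf $u$ is tried with probability at most $1/4$.

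In phase $j$ there are at most $f_j+1$ excursions from $e_j$, each of at most $2d$ steps. Every other step is an override at $e_j$. If $u$ is not tried, the run on system $u$ with the same random bits is identical, and all overrides at $e_{u_1}$ are needless. Averaged over $u$, the expected number of needless interventions is at least
$$\frac34\cdot3k-2d\Big(\frac B4+1\Big)\ge\frac94k-\frac52dB>k.$$
This contradicts the assumption on the filter. So on the null system, $\mathbb E\,\mathsf{Fail}>nB/4\ge BT/(24k)$. ∎

### E. Proof of Corollary 1

*a) Finite dimension.* Theorem 2 with $k$ of order $\sqrt{T\log T}$ gives $R_T=O(\sqrt{T\log T})$.

*b) Infinite dimension.* Take a shattered tree of depth $T+1$ with root feature $x_0$, and use the nodes of its $0$-subtree as states. At each state, action $1$ has that node's feature and the other actions have feature $x_0$.

Choose a uniformly random branch of the subtree and a hypothesis $h$ that agrees with it and has $h(x_0)=0$. Let actions that $h$ labels safe stay in place, and let the others fail. Run one-step episodes along the branch, always proposing action $1$. This instance is realizable. Each label is a fair coin given the past, so each step has expected cost $1/2$.

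This proves iii). Together with part a), it proves the equivalence for every class.

*c) Unbounded stars.* A star of size $n+1$ and an always-safe feature provide all the features and hypotheses used by the forest with $d=1$. The extra hypothesis gives the null system. The argument of Appendix D, part d), with $k=\lceil\sqrt T\rceil$ yields $R_T=\Omega(\sqrt T)$.

*d) Bounded stars and finite dimension $d$.* Let $b^\star=b_{h^\star}$. Maintain a set $V$, initially $\mathcal H$, and call an action *plausible* if some member of $V$ labels it safe. Accept plausible proposals. Otherwise play a plausible action whenever one exists.

At the $r$-th failure, let $x_r$ be the feature of the last plausible action played, and choose $h_r\in V$ with $h_r(x_r)=0$. As long as $h^\star\in V$, such an action exists because the initial state is safe. Its successor is in $\mathcal G$ or has no plausible action, so $h^\star(x_r)=1$. Delete from $V$ every hypothesis that labels $x_r$ safe. This keeps $h^\star$ in $V$, so no intervention is needless.

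We have $h_j(x_r)=1$ for $j>r$. Colour each pair $j<r$ by $h_j(x_r)$. A homogeneous set of colour $1$ is a star. On a homogeneous set of colour $0$, we have $h_j(x_r)=0$ exactly when $j\le r$. If such a set had $2^{d+1}$ elements, bisection would give a shattered tree of depth $d+1$.

Both kinds of homogeneous set thus have bounded size. Ramsey's theorem bounds the number of failures. ∎

### F. Proof of Theorem 3

Write $Q=K^{1/(d+2)}$.

*a) Parameters for the upper bound.* If $Q<6(A+1)$, then $K\le6(A+1)Q^{d+1}$ and there is nothing to prove. Otherwise set
$$n=\Big\lfloor\frac Q{6(A+1)}\Big\rfloor\ge\frac Q{12(A+1)},\qquad m=dn.$$
The number of arms is
$$N=\sum_{r\le d}\binom mr(A+1)^r\le\big(e(A+1)n\big)^d\le(Q/2)^d.$$
It follows that $mN\le Q^{d+1}\le K$. Each block therefore has room for its at most $N$ probes. The probes and leftover episodes together number at most $2Q^{d+1}$.

*b) A good arm exists.* Fix $h$. Call an episode *informative* for $\sigma$ if $h$ certifies its initial state and $\pi_\sigma$ would fail in it.

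In such an episode, consider the first state that is in $\mathcal G$ or has no action predicted safe. The clause observed on reaching it refutes $\sigma$. So a refuting clause occurs, and $h$ satisfies every start or Bellman clause of the episode. If $\sigma$ is true for $h$, Lemma 1 gives $|\sigma|<d$ and a true child.

Build an arm one letter at a time. If the probe of the current prefix $p$ is informative for $\sigma(p)$, append the letter of a true child. Otherwise append $0$. All lists along this word are true, and it has at most $d$ nonzero letters.

Let $\theta_j$ be the fraction of episodes in block $j$ that are informative for the current list. Given the earlier probes, letter $j$ is nonzero with probability $\theta_j$. Hence $\mathbb E\sum_j\theta_j\le d$. The expected total loss of this arm is at most
$$L_K(h)+d\ell\le L_K(h)+K/n\le L_K(h)+12(A+1)Q^{d+1}.$$

*c) Finding the arm.* We use the following result of [20]. For $N$ arms and a known number $R$ of rounds, there is a bandit algorithm whose expected loss exceeds that of the best arm by at most $C_0\sqrt{NR}$, for any table of losses in $[0,1]$ fixed in advance. Here $C_0$ is an absolute constant.

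Condition on all probe positions. Since the system is deterministic, this fixes every list and the whole loss table, independently of the bandit's choices. The bandit's regret is therefore at most $C_0\sqrt{NK}\le C_0Q^{d+1}$. Adding the costs in parts a) and b) proves i).

*d) Distributions for the lower bound.* Now set $n=\lceil2Q\rceil\le3Q$ and $\delta=1/(3dn)$. Each episode has length $dn+1$ and uses a fresh copy of the corridors, with an independent hidden type. The null law $\mathbb P_0$ is as follows.

| Type | Probability | Walls | Open terminals |
|---|---|---|---|
| open | $1/3$ | none | all |
| closed | $1/3$ | none | none |
| $(r,j)\in[d]\times[n]$ | $\delta$ each | doors of length $r$ ending in $j$ | none |

For $u\in[n]^d$, write $u^r$ for its prefix of length $r$ and $u_r$ for its $r$-th letter. Obtain $\mathbb P_u$ from $\mathbb P_0$ by two changes:

- For each $r\ge2$, move the wall at $u^r$ from type $(r,u_r)$ to type $(1,u_1)$.
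- Open the terminal $t_u$ in type $(1,u_1)$.

*e) Certified episodes.* Without walls, every door action that $h_u$ labels safe leads to a state with another such action. The first door also has one. Hence $h_u$ certifies the open type.

Under $\mathbb P_u$, type $(1,u_1)$ has walls exactly at $u^1,\dots,u^d$, and $h_u$ labels passing these doors unsafe. The walls make $t_v$ unreachable for every proper prefix $v$ of $u$. The only reachable terminal that $h_u$ labels safe is therefore $t_u$, which is open. So $h_u$ certifies this type too, and
$$\mathbb E_uL_K(h_u)\le(2/3-\delta)K.\tag{1}$$

*f) Only one route reveals information.* Until an episode fails, its states are determined by the actions. Given its random bits and past observations, the learner thus chooses a route to some terminal $t_v$. It then observes failure at a door, failure at $t_v$, or survival.

Let $v\ne u$. The route passes at most one of $u^1,\dots,u^d$, because passing one makes the deeper ones unreachable.

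- If it passes none of $u^2,\dots,u^d$, every type gives the same observation under $\mathbb P_0$ and $\mathbb P_u$.
- If it passes $u^r$ with $r\ge2$, two types exchange observations. Under $\mathbb P_0$, type $(r,u_r)$ fails at $u^r$ and type $(1,u_1)$ fails at $t_v$. Under $\mathbb P_u$ the reverse happens. These types are equally likely, and all others are unaffected.

So every route other than the one to $t_u$ has the same observation law under $\mathbb P_0$ and $\mathbb P_u$. It survives with probability $1/3$.

On the route to $t_u$, the law $\mathbb P_u$ moves mass $\delta$ from failure at the terminal to survival. Both outcomes have probability at least $1/3$ under $\mathbb P_u$. The Kullback–Leibler divergence from the null observation law is at most the $\chi^2$ divergence, which is at most $6\delta^2$.

*g) Conclusion.* Let $K_u$ count the episodes in which the learner chooses the route to $t_u$. The chain rule and Pinsker's inequality give
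$$\mathbb E_uK_u\le\mathbb E_0K_u+K\sqrt{3\delta^2\,\mathbb E_0K_u}.$$
Since $\sum_uK_u\le K$ and $n^{d+2}\ge8K$, averaging over $u$ yields
$$\frac1{n^d}\sum_u\mathbb E_uK_u\le\frac K{n^d}+K\sqrt{\frac K{3d^2n^{d+2}}}\le\frac{3K}4.$$
By part f), $\mathbb E_u\mathsf{Fail}=2K/3-\delta\,\mathbb E_uK_u$. Together with (1), this shows that for some $u$,
$$\mathbb E_u\big[\mathsf{Fail}-L_K(h_u)\big]\ge\frac{\delta K}4\ge\frac{Q^{d+1}}{36d}.$$
Some fixed assignment of types attains at least this expectation. That assignment is a deterministic system, which proves ii). ∎

### G. Proof of Corollary 2

*a) Upper bounds.* Define $h_w(x)$ to be $0$ if $\langle w,x\rangle\ge\gamma$, to be $1$ if $\langle w,x\rangle\le-\gamma$, and to be $*$ otherwise. Certification with slack $\gamma$ is exactly Definition 3 for $h_w$.

We use a projected margin Perceptron. Associate a vector $w_\sigma$ with each list, starting from zero. Define $P_\sigma$ from $w_\sigma$ by the same rule as $h_w$, with $\gamma/2$ in place of $\gamma$. On a correction $(x,y)$, add $(-1)^y\gamma x/2$ to $w_\sigma$ and project onto the unit ball. Omit the splitting on free clauses. It remains to verify Lemmas 1 and 2.

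If a correction agrees with $h_w$, then $(-1)^y\langle w-w_\sigma,x\rangle\ge\gamma/2$. The update lowers $\|w-w_\sigma\|^2$ by at least $\gamma^2/2-\gamma^2/4=\gamma^2/4$, and projection cannot raise it. True lists therefore have length at most $4/\gamma^2$. This gives Lemma 1.

Suppose the predictors shatter a tree of depth $D$. Descend it, choosing at each feature $x_j$ a sign $\xi_j=(-1)^{y_j}$ such that $\langle\xi_jx_j,\sum_{r<j}\xi_rx_r\rangle\le0$. A predictor that agrees with this branch has
$$\frac{D\gamma}2\le\Big\langle w_\sigma,\sum_j\xi_jx_j\Big\rangle\le\sqrt D.$$
Hence $D\le4/\gamma^2$, which gives Lemma 2.

*b) Lower bound.* Let $\gamma^2\le1/10$ and $D=\lfloor(\gamma^{-2}-2)/8\rfloor$. Take an $A$-ary tree of depth $D$ in which one leaf $u$ loops and all other leaves fail.

Choose orthonormal vectors $\mathbf e_z$ indexed by its nodes, including the root $\varnothing$. Give the action leading to $z$ the feature $(\mathbf e_z-\mathbf e_\varnothing)/\sqrt2$. At a leaf $z$, give all actions that same feature. Set
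$$w=\frac{\mathbf e_\varnothing+2\sum_{\varnothing\ne z\preceq u}\mathbf e_z}{\sqrt{4D+1}}.$$
Then $\|w\|=1$. The value of $q$ is $(8D+2)^{-1/2}\ge\gamma$ along the path to $u$, and its negative elsewhere. So $w$ certifies the root with slack $\gamma$.

The argument of Appendix C, part c), forces $A^D-1$ failures for deterministic learners, and half as many in expectation for randomized ones. ∎
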